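\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\code}[1]{(\!(#1)\!)_2}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}
\newtheorem{result}{Result}
\renewcommand{\theresult}{\Alph{result}}

\begin{document}

\title{A bound on stabilizer codes beyond linear programming}
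\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an asymptotic bound on the distance of qubit stabilizer codes that is strictly stronger than the quantum linear programming bound, shadow inequalities included.
The linear program for self-dual codes becomes infeasible at a relative distance $\delta_*$, which we characterize by a Dirichlet problem and which lies between $0.3014$ and $0.3017$.
We show that there is an $\varepsilon>0$ such that every sufficiently long qubit stabilizer code, degenerate or not, has distance $d\le(\delta_*-\varepsilon)n$.
The same holds for codeword stabilized codes, and for codes of dimension one or two that are fixed by at least $2^{(1-\varepsilon)n}$ Pauli operators.
The constant $\varepsilon$ is very small and is not evaluated. For unrestricted qubit codes we obtain only $d\le(\delta_*+o(1))n$.
The proof combines potential theory with a Gowers norm estimate on the weights of a stabilizer group.
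\end{abstract}

\maketitle

\section{Introduction}

A quantum code $\code{n,K,d}$ is a $K$-dimensional subspace of $n$ qubits whose projector $\Pi$ satisfies $\Pi E\Pi\propto\Pi$ for all Pauli strings $E$ of weight less than $d$.
For $K=1$ one asks instead that $\tr(E\Pi)=0$ whenever $0<\wt(E)<d$, and calls the code self-dual.
How large $d/n$ can be for long codes is not known.
Random stabilizer codes reach $0.189$~\cite{CRSS}.
From above, Rains obtained $1/3$ with the shadow inequalities~\cite{RainsShadow}, and Ashikhmin and Litsyn obtained about $0.316$~\cite{AL}.
The bounds of~\cite{AL} were recently improved by Zhang and Chen~\cite{ZC}.

The standard tool for such bounds is the linear program (LP) on quantum weight enumerators~\cite{SL,RainsEnum,RainsShadow}.
Angl\`es Munn\'e, Nemec, and Huber~\cite{ANH} went past it with semidefinite programs (SDP), and excluded several short codes that the LP allows; see also~\cite{AH}.
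They also observed that a self-dual stabilizer code exists if and only if a certain graph on Pauli strings has independence number $2^n-1$.
The Lov\'asz number of this graph and the quantum Delsarte bound are successive relaxations of that condition.
This raises the question of whether linear programming is loose only for particular parameters, or whether it also misjudges the relative distance of long codes.

For stabilizer codes we show that the latter is true.
We determine the relative distance $\delta_*$ at which the LP becomes infeasible [Result~\ref{res:B}], and prove that stabilizer codes remain a fixed amount below it [Result~\ref{res:A}].
To our knowledge this is the first asymptotic distance bound for qubit stabilizer codes that provably does not follow from the LP.

The reason for the gap is an oscillation.
Informally, a nearly optimal solution of the LP must favor weights in an arithmetic progression, whose step varies continuously with the weight.
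The oscillation is forced up to a relative weight slightly larger than $3/8$.
Above $3/8$, the elements of a stabilizer group come in large subgroups supported on a common set of qubits, and the group structure rules out such an oscillation.

\section{Contributions}

We address the following problem.

\begin{question*}
Can long stabilizer codes approach the largest relative distance that the linear programming bound allows?
\end{question*}

The constant $\delta_*$ is defined in Eq.~\eqref{eq:delta} and satisfies $0.3014<\delta_*<0.3017$.

\begin{result}\label{res:A}
There is an $\varepsilon>0$ such that, for all sufficiently large $n$, every qubit stabilizer code and every codeword stabilized qubit code of length $n$ has distance
\[
 d\le(\delta_*-\varepsilon)\,n .
\]
The same bound holds for every $\code{n,K,d}$ code with $K\le2$ that is fixed, up to signs, by at least $2^{(1-\varepsilon)n}$ Pauli strings.
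\end{result}

Purity is not assumed when $K\geq2$. The next result identifies $\delta_*$ as the limit of the LP.

\begin{result}\label{res:B}
If $\delta<\delta_*$, the LP with shadow inequalities for $\code{n,1,\lceil\delta n\rceil}$ is feasible for all large even $n$.
If $\delta>\delta_*$, it is infeasible for all large $n$, and no qubit code of any dimension has length $n$ and distance at least $\delta n$.
\end{result}

Feasibility is proved in Section~\ref{sec:feas}. The rest of Result~\ref{res:B} and Result~\ref{res:A} are proved in Section~\ref{sec:final}.
We also answer a question from~\cite{ANH}, by a short argument given in Proposition~\ref{prop:sdp}.

\begin{result}\label{res:C}
The main SDP relaxation of~\cite{ANH} implies the shadow inequalities.
\end{result}

\subsection{Proof sketch: the bound for stabilizer codes}

\begin{itemize}
\item[A.] It suffices to treat $K=2$. There are then three nonnegative enumerators $A,C,S$, and $C$ vanishes below the distance. We encode them as rational functions on the Riemann sphere.

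\item[B.] The growth of these functions is governed by the solution of a Dirichlet problem. Its normal derivative $\delta(\theta)$ is the relative weight at which an extremal enumerator oscillates with frequency $\theta$. One has $\delta(0)=\delta_*$ and $\delta(\pi/2)>0.3751$.

\item[C.] Pauli strings supported on $k$ qubits typically have weight $3k/4$. For $k/n$ larger than $1/2$, a repeated Cauchy--Schwarz argument shows that the weights of the stabilizers on a random $k$-set do not oscillate at frequencies near an irrational multiple of $\pi$.

\item[D.] Since $0.3751>3/8$, this lets us lower the boundary values on a short arc. By Hopf's lemma, the normal derivative at $\theta=0$ drops to some $\delta'<\delta_*$.

\item[E.] The perturbed potential yields an approximate MacWilliams identity with essentially nonnegative coefficients. If $d/n$ stays above $\delta'$, it shows that a weighted maximum of the enumerators is exponentially smaller than itself.
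\end{itemize}

\section{Key concepts}

\subsection{Weight enumerators and the linear program}

Label the Pauli strings $E_v$ by $v\in(\F_2^2)^n$, and let $[v,w]\in\F_2$ be the symplectic form, which vanishes when $E_v$ and $E_w$ commute. Then
\begin{equation}\label{eq:parity}
 \wt(v+w)\equiv\wt(v)+\wt(w)+[v,w]\pmod 2 .
\end{equation}
For a homogeneous polynomial $W=\sum_jW_jx^{n-j}y^j$ put
\[
 \widehat W(x,y)=W\Big(\frac{x+3y}2,\frac{x-y}2\Big),\qquad W^-(x,y)=W(x,-y).
\]
With $\varrho=\Pi/K$, the enumerators of a code are
\begin{equation}\label{eq:enum}
 A_j=\sum_{\wt(v)=j}\tr(E_v\varrho)^2,\qquad B=K\widehat A,\qquad C=B-A,\qquad S=\widehat{A^-}.
\end{equation}
They satisfy the linear program~\cite{SL,RainsEnum,RainsShadow}
\begin{equation}\label{eq:LP}
 A_0=1,\qquad A_j,\,C_j,\,S_j\ge0\ \text{ for all }j,\qquad C_j=0\ \text{ for }j<d .
\end{equation}
For $K=1$ one has $C=0$ and also requires $A_j=0$ for $0<j<d$. The conditions $S_j\ge0$ are the shadow inequalities.

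The main SDP of~\cite{ANH} asks for a real matrix $\Gamma\succeq0$ indexed by Pauli strings, with $A_j=\sum_{\wt(v)=j}\Gamma_{vv}$. Its constraints include $\Gamma_{vw}=0$ if $[v,w]=1$, $\Gamma_{vw}=\Gamma_{v+w,w}$, and $\sum_w\Gamma_{vw}=(2^n/K)\Gamma_{vv}$.

\begin{proposition}\label{prop:sdp}
These constraints imply $S_j\ge0$ for all $j$.
\end{proposition}
\begin{proof}
Fix $e$ and put $\chi_v=(-1)^{\wt(v)+[v,e]}$. By Eq.~\eqref{eq:parity}, $\chi_v\chi_w=\chi_{v+w}$ whenever $\Gamma_{vw}\ne0$. Hence
\[
 0\le\chi^T\Gamma\chi=\sum_{v,w}\chi_{v+w}\Gamma_{v+w,w}=\frac{2^n}K\sum_v\chi_v\Gamma_{vv}.
\]
Summing $\sum_v\chi_v\Gamma_{vv}$ over all $e$ of weight $j$ gives $2^nS_j$.
\end{proof}

\subsection{Reduction to one logical qubit}\label{sec:reduce}

The $v$ with $E_v\Pi=\pm\Pi$ form an isotropic subspace $L$. Write $|L|=2^{n-\nu}$ and call $\nu$ the \emph{nullity} of the code, as is done for states in~\cite{BCHK}. A stabilizer code with $k$ logical qubits has nullity $k$. We use three reductions.

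\begin{enumerate}[(a)]
\item A code with $K\ge2$ has a two-dimensional subcode of at least the same distance. Stabilizer codes and codeword stabilized codes~\cite{CSSZ} are spanned by Pauli translates of one stabilizer state. Two such basis states span a subcode of nullity one.
\item For $d\geq 2$, tracing out a qubit turns an $\code{n,1,d}$ code into an $\code{n-1,2,d-1}$ code~\cite{RainsEnum}. The nullity grows by at most one. For solutions of the LP, replace $A$ by $\partial_xA/n$. The new $C$ and $S$ are $\partial_yA/n$ and $(\partial_x+\partial_y)S/2n$.
\item Appending a qubit in the state $|0\rangle$ preserves $K$, $d$, and $\nu$. For solutions of the LP, multiply $A$ and $C$ by $x+y$, and $S$ by $2y$.
\end{enumerate}

From now on $n$ is even. The maps $W\mapsto\widehat W$ and $W\mapsto W^-$ are involutions whose composition has order three, so they generate an action of the symmetric group on three letters.
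For $K=2$ let $\WW$ be the union of the orbits of $A$, $C$, and $S$. The orbit of $A$ consists of $A,B/2,S$ and their images under $W\mapsto W^-$. Thus each $W\in\WW$ is a fixed linear combination of $A,C,S,A^-,C^-,S^-$. For example,
\begin{equation}\label{eq:Chat}
 \widehat C=\tfrac12(3A-C).
\end{equation}

\subsection{Generating functions}

For a polynomial $F(u)=\sum_{j\le n}F_ju^j$ define
\[
 g_j(W)=\frac{2^n\,W_j}{\binom nj3^j},\qquad \av{W,F}=\sum_jg_j(W)F_j ,
\]
and put
\[
 \sigma(u)=\frac{1-u}{1+3u},\qquad\lambda(u)=\frac{1+3u}2,\qquad F^\sigma(u)=\lambda(u)^nF(\sigma(u)).
\]
Then
\begin{equation}\label{eq:MW}
 \av{\widehat W,F}=\av{W,F^\sigma}.
\end{equation}
It suffices to check this for $W=(x+3uy)^n$, where $\av{W,F}=2^nF(u)$.

The symmetries are simplest in the coordinate $\alpha\in\C/2\pi\mathbb Z$ given by
\[
 u=\cot(\alpha/2)/\sqrt3 .
\]
The values $\alpha=0,\frac\pi3,\pi,\frac{4\pi}3,\frac{5\pi}3$ correspond to $u=\infty,1,0,-\frac13,-1$. The ends $|\im\alpha|\to\infty$ correspond to $u=\pm i/\sqrt3$. The maps $u\mapsto-u$ and $\sigma$ become $\alpha\mapsto-\alpha$ and $\alpha\mapsto\alpha'=\frac{4\pi}3-\alpha$, and $\lambda(u)=\sin(\alpha'/2)/\sin(\alpha/2)$. Finally,
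\begin{equation}\label{eq:cap}
 |u|>1\iff\cosh(\im\alpha)<2\cos(\re\alpha).
\end{equation}

\subsection{Subharmonic limits}

We write $a_n\lesssim b_n$ if $a_n\le e^{o(n)}b_n$. We write $a_n\ll b_n$ if $a_n\le e^{-cn}b_n$ for some $c>0$ and all large $n$.

The \emph{upper limit} of a sequence of functions $D_n$ is
\[
 D(p)=\sup\{\limsup_n D_n(p_n):p_n\to p\}.
\]
It is upper semicontinuous, and on compact sets $\limsup_n\sup D_n\le\max D$. If the $D_n$ are subharmonic and locally uniformly bounded above, then $D$ is subharmonic or identically $-\infty$, by Hartogs' lemma~\cite[Chapter~3]{Hor}.

\begin{lemma}\label{lem:strip}
Let $D$ be bounded and upper semicontinuous on a closed vertical strip, and subharmonic in its interior. Suppose that for each boundary point $\alpha$ there is an interior point $\beta$ with $|\im\beta|=|\im\alpha|$ and $D(\beta)\ge D(\alpha)$. Then $D$ is constant in the interior.
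\end{lemma}
\begin{proof}
For $\kappa>0$, the function $D-\kappa|\im\alpha|$ attains its maximum at an interior point. If that point is not real, the function is constant on a half-strip, so the maximum is also attained on the real axis. Letting $\kappa\to0$ shows that $\sup D$ is attained on the real axis, and hence at an interior point.
\end{proof}

\section{An extremal potential}

Put $z=\cos(3\alpha/2)$ and $t=-u^{-2}$. On the component of the set in Eq.~\eqref{eq:cap} that contains $\alpha=0$, we have $|t|<1$ and
\[
 z=(1+t)(1-t/3)^{-3/2}.
\]
This map is univalent near the closed unit disc [Appendix~\ref{app}]. Let $\Omega$ be the image of the open disc. It is an analytic Jordan domain, and it lies in $\re z>0$ because $|\re\alpha|<\pi/3$ on this component.

Let $G_0$ be the continuous function on $\C$ with
\[
 G_0(z)=\tfrac12\log|3-t|+\min\{-\tfrac16\log|t|,\,1\}\qquad\text{on }\overline\Omega,
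\]
which is harmonic outside $\overline\Omega$, and for which $G_0(z)+\frac13\log|z|$ is bounded at infinity. It is invariant under complex conjugation.

For $G=G_0$, and later for a perturbation of it, define two functions of $u$ by
\begin{equation}\label{eq:UV}
 \log|\sin(\alpha/2)|+G\big(\cos(3\alpha/2)\big)=
 \begin{cases}
 U(u)&\text{for }-\pi\le\re\alpha\le\pi,\\
 V(u)&\text{for }-\frac\pi3\le\re\alpha\le\frac{5\pi}3.
 \end{cases}
\end{equation}
On the edges of both strips $z$ is purely imaginary, so that $G(z)=G(-z)$ there. Thus $U$ and $V$ are well defined, and they extend continuously to $u=\pm i/\sqrt3$. They are invariant under conjugation, and
\begin{equation}\label{eq:sym}
 U(-u)=U(u),\qquad V(\sigma(u))=V(u)+\log|\lambda(u)| .
\end{equation}

Write $U_0$ for the function belonging to $G_0$. It is harmonic on the unit disc with the slit $[-i/\sqrt3,i/\sqrt3]$ removed. Since $\sin^2(\alpha/2)=t/(t-3)$, we have $U_0(u)=-\frac23\log|u|$ for $1\le|u|\le2$. Define
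\begin{equation}\label{eq:delta}
 \delta(\theta)=-\partial_rU_0(re^{i\theta})\big|_{r=1^-},\qquad\delta_*=\delta(0).
\end{equation}

\begin{proposition}\label{prop:num}
The function $\delta(\theta)$ is continuous and less than $0.38$. Moreover,
\[
 0.3014<\delta_*<0.3017\qquad\text{and}\qquad\delta(\pi/2)>0.3751 .
\]
\end{proposition}

The proof is in Appendix~\ref{app} and can be checked by hand.

\begin{lemma}\label{lem:mono}
The function $G_0$ is superharmonic, and $V\ge U$ with strict inequality on $(-1,0)$. For $0<r<1$, $U_0(re^{i\theta})$ is strictly increasing in $\theta\in[0,\pi/2]$, and its second derivative in $\theta$ is positive at $\theta=0$.
\end{lemma}
\begin{proof}
$G_0$ is superharmonic in $\Omega$. It is strictly superharmonic across $\partial\Omega$ because $\delta(\theta)<2/3$. Hence
\[
 G_0(z)=\text{const}-\int\log|z-\zeta|\,d\mu(\zeta)
\]
for a positive measure $\mu$ on $\overline\Omega$. As $\Omega$ lies in the right half-plane, $G_0(z)>G_0(-\bar z)=G_0(-z)$ for $\re z>0$. For the same reason $\partial G_0/\partial(\re z)>0$ on the imaginary axis away from $0$.

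The functions $U$ and $V$ differ only for $\pi<\re\alpha<5\pi/3$, a region that contains $u\in(-1,0)$. There $V$ uses a point $z$ with $\re z>0$, and $U$ uses $-z$. So $V>U$ in this region.

The function $\partial_\theta U_0$ is harmonic on the quarter disc $0<r<1$, $0<\theta<\pi/2$. It is bounded, because near $u=i/\sqrt3$ the function $U_0$ is a harmonic function plus the real part of a power series in $1/z$, and $1/z$ vanishes there to order $3/2$. It is zero on the circular arc, and by symmetry also on $(0,1)$ and on $(i/\sqrt3,i)$. On $(0,i/\sqrt3)$, where $\re\alpha=\pi$, it is positive by the sign of $\partial G_0/\partial(\re z)$. The maximum principle and Hopf's lemma give the remaining claims.
\end{proof}

\section{Feasibility of the linear program}\label{sec:feas}

\begin{theorem}\label{thm:feas}
Let $\delta<\delta_*$. For all large even $n$ there is a polynomial $A$ with nonnegative coefficients such that $A=\widehat A=A^-$, $A_0=1$, and $A_j=0$ for $0<j<\delta n$.
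\end{theorem}

Here $S=A$, so $A$ solves the LP for $K=1$. It also satisfies the linear constraint for stabilizer codes of type II.

\begin{proof}
Suppose this fails for infinitely many even $n$. By Farkas' lemma there are real polynomials $F$ with $F_0>0$ and $F_j\ge0$ for $j\ge\delta n$, such that $\av{W,F}=0$ whenever $W=\widehat W=W^-$. We may replace $F$ by its even part and assume $\sum_j|F_j|=1$. The average of $F$ over the symmetry group vanishes, that is,
\begin{equation}\label{eq:three}
 F(u)+F^\sigma(u)+F^\sigma(-u)=0 .
\end{equation}
Setting $u=0$ gives $F(1)<0$. Therefore $\sum_{j<\delta n}|F_j|>1/2$.

On the strip $|\re\alpha|\le\pi$, let $D_n=\max\{\frac1n\log|F|+U_0,\,0\}$ where $|u|\le1$, and $D_n=0$ elsewhere. Since $|F|\le1$ on the unit disc, these functions are uniformly bounded and subharmonic in the open strip.

For $T(\alpha)=\sin^n(\alpha/2)F(u)$, Eq.~\eqref{eq:three} reads
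\[
 T(\alpha)=-T(\alpha-\tfrac{2\pi}3)-T(\alpha-\tfrac{4\pi}3).
\]
If $\re\alpha=\pi$, the two points on the right have real part $\pm\pi/3$, so they satisfy $|u|\le1$ by Eq.~\eqref{eq:cap}. Moreover $G_0(z)$ has the same value at all three points. The other edge is symmetric. Lemma~\ref{lem:strip} therefore applies to the upper limit of the $D_n$, which must be zero.

With Lemma~\ref{lem:mono} and Cauchy's estimate we get $|F_j|\lesssim r^{-j}e^{-nU_0(r)}$ for each fixed $r\in(1/\sqrt3,1)$. For $r$ near $1$ we have $U_0(r)>\delta\log(1/r)$. Hence $\sum_{j<\delta n}|F_j|\ll1$, a contradiction.
\end{proof}

\section{Weights in stabilizer groups do not oscillate}

This is the only section that uses more than the LP. For a function $\psi$ of modulus one on a finite abelian group, write $\partial_h\psi(v)=\psi(v+h)\overline{\psi(v)}$. The Gowers norm of order $q\geq2$ is given by
\[
 \|\psi\|_{(q)}^{2^q}=\E_{v,h_1,\dots,h_q}\,\partial_{h_1}\cdots\partial_{h_q}\psi(v).
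\]
It is translation invariant and multiplicative under tensor products. If $|b_i|\le1$ and $b_i(h_1,\dots,h_q)$ does not depend on $h_i$, then $q$ applications of the Cauchy--Schwarz inequality give~\cite{BNS,Gow,VW}
\begin{equation}\label{eq:box}
 \Big|\E_{h_1,\dots,h_q}\,\psi(h_1+\dots+h_q)\prod_{i=1}^qb_i\Big|\le\|\psi\|_{(q)} .
\end{equation}

Let $\beta_k(j)=\binom kj3^j4^{-k}$ be the binomial distribution with mean $3k/4$.

\begin{proposition}\label{prop:osc}
Fix $s\in(1/2,1)$ and $\theta_0$ with $\theta_0/\pi$ irrational. There are $c>0$ and a neighborhood $I$ of $\{\pm\theta_0,\pi\pm\theta_0\}$ such that the following holds for all large even $n$. For every code with $K=2$ and nullity $\nu$, and every $W\in\{A,C,S\}$,
\begin{align}
 \sum_jg_j(W)\beta_{n/2}(j)&\le4^\nu N_0,\label{eq:half}\\
 \Big|\sum_jg_j(W)\beta_k(j)e^{ij\theta}\Big|&\le4^\nu e^{-cn}N_0\qquad(sn\le k\le n,\ \theta\in I),\label{eq:osc}
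\end{align}
where $N_0=\max_jg_j(C)$.
\end{proposition}
\begin{proof}
Let $a(v)=\tr(E_v\varrho)^2$, and let $\hat a(v)=2^{-n}\sum_w(-1)^{[v,w]}a(w)=\tr(E_v\varrho E_v\varrho)$. Then $A$, $C$, and $S$ are the weight enumerators of $a$, of $2\hat a-a$, and of the Fourier transform of $(-1)^{\wt}a$. The function $a$ is $L$-invariant and supported on $L^\perp$. With Eq.~\eqref{eq:parity} it follows that each of the three functions is $L$-invariant and supported on one coset of $L^\perp$. Each is bounded by one in modulus. So each is a combination of at most $4^\nu$ indicators of cosets of $L$, with coefficients of modulus at most one.

For a set $T$ of qubits, let $L_T$ and $L^\perp_T$ be the elements of $L$ and of $L^\perp$ supported in $T$. Symplectic duality gives
\begin{equation}\label{eq:clean}
 |L_T|=4^{|T|}\,2^{-n-\nu}\,|L^\perp_{T^c}| .
\end{equation}
If $W$ is the enumerator of a function $f$ and $T$ is a uniformly random $k$-set, then
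\begin{equation}\label{eq:avg}
 \sum_jg_j(W)\beta_k(j)e^{ij\theta}=2^n4^{-k}\,\E_T\sum_{\supp v\subseteq T}f(v)e^{i\theta\wt(v)} .
\end{equation}

The polynomial $F=((1+3u)/4)^{n/2}$ has coefficients $\beta_{n/2}(j)$ and satisfies $F^\sigma=F$. So $\av{A,F}=\av{C,F}\le N_0$ by Eq.~\eqref{eq:MW}. Since $a=1$ on $L$, a random set $Q$ of size $n/2$ satisfies
\begin{equation}\label{eq:first}
 \E|L_Q|\le N_0,\qquad\E|L^\perp_Q|\le2^\nu N_0 .
\end{equation}
The same bounds hold for smaller random sets. A coset of $L$ has at most $|L_Q|$ elements supported in $Q$, which proves Eq.~\eqref{eq:half}.

Now let $k\ge sn$, and put $\eta=s-\frac12$ and $q=\lceil4/\eta\rceil$. Split $T$ at random into nearly equal parts $R_0,\dots,R_q$. For $i\ge1$, the set $Q_i=T^c\cup R_0\cup R_i$ is uniformly distributed and has size at most $n/2$.

Let $H_i\subseteq(\F_2^2)^{R_0}$ consist of the restrictions to $R_0$ of the elements of $L_{T\setminus R_i}$. By Eq.~\eqref{eq:clean},
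\[
 |H_i|=\frac{|L_{T\setminus R_i}|}{|L_{T\setminus(R_0\cup R_i)}|}=4^{|R_0|}\frac{|L^\perp_{T^c\cup R_i}|}{|L^\perp_{Q_i}|},
\]
so $H_i$ has index at most $|L^\perp_{Q_i}|$. For each $h\in H_i$ choose a lift $\ell_i(h)\in L_{T\setminus R_i}$.

The elements of a coset of $L$ that are supported in $T$ form a coset of $L_T$, if there are any. The mean of $e^{i\theta\wt(v)}$ over this coset does not change if we replace $v$ by $v+\sum_i\ell_i(h_i)$, with independent uniform $h_i\in H_i$. Fix $v$. The phase contributed by $R_i$ does not depend on $h_i$. The phase contributed by $R_0$ is a translate of $\psi^{\otimes R_0}$, evaluated at $h_1+\dots+h_q$, where $\psi=e^{i\theta\wt}$ on $\F_2^2$.

Extend each average to all of $(\F_2^2)^{R_0}$ by inserting the indicator of $H_i$ and multiplying by its index. The indicator can be absorbed into a factor $b_{i'}$ with $i'\ne i$. By Eq.~\eqref{eq:box}, the mean has modulus at most
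\[
 Y=\min\Big\{1,\ \|\psi\|_{(q)}^{|R_0|}\prod_{i=1}^q|L^\perp_{Q_i}|\Big\}.
\]
For $h\ne0$ we have $\partial_h^q\psi(0)=\exp(i\theta(-2)^{q-1})$. Hence $\|\psi\|_{(q)}\le\rho$ for some $\rho<1$ and all $\theta\in I$, if $I$ is small. Use $\min\{1,x\}\le x^{1/q}$, the inequality of arithmetic and geometric means, and Eq.~\eqref{eq:first}. This gives
\[
 \E\,Y\le\rho^{|R_0|/q}\,2^\nu N_0 .
\]

By Eqs.~\eqref{eq:clean} and~\eqref{eq:avg}, the left side of Eq.~\eqref{eq:osc} is at most $2^\nu\,\E\big[|L^\perp_{T^c}|\,Y\big]$. Fix $\gamma>0$. A vector of weight $j$ is supported in $T^c$ with at most $(1-2\eta)^j$ times the probability that it is supported in a random set of size $n/2$. So the elements of $L^\perp_{T^c}$ of weight at least $\gamma n$ contribute at most $(1-2\eta)^{\gamma n}2^\nu N_0$ to the expectation. The others contribute at most $\sum_{j<\gamma n}\binom nj3^j\cdot\E\,Y$. Since $|R_0|$ is linear in $n$, a small enough $\gamma$ gives Eq.~\eqref{eq:osc}.
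\end{proof}

We now fix
\[
 s=0.50005,\qquad x_1=0.37505>\tfrac34s .
\]
By Proposition~\ref{prop:num} we can also fix $\theta_0\in(0,\pi/2)$ with $\delta(\theta_0)>x_1$ and $\theta_0/\pi$ irrational. Note that $\frac34\sum_{k\ge0}\beta_k(j)=1$ for every $j$. Put $\pi_j=\frac34\sum_{k<sn}\beta_k(j)$, and for a threshold $J\le n/3$ define
\[
 H_<(u)=\sum_{j>J}\pi_j\,g_j(W)u^{-j},\qquad H_>(u)=\sum_{j>J}(1-\pi_j)\,g_j(W)u^{-j}.
\]

\begin{corollary}\label{cor:split}
There are an absolute constant $\varepsilon_0>0$ and a fixed neighborhood of the four points $\pm e^{\pm i\theta_0}$ with the following property. Take codes with $K=2$ and $\nu\le\varepsilon_0n$, any $W\in\WW$ and $J\le n/3$, and any $N\ge\max\{N_0,\max_{j>J}|g_j(W)|\}$. Then, uniformly on this neighborhood,
\[
 |H_<(u)|\lesssim N|u|^{-x_1n}\ \text{ for }|u|\le1,\qquad|H_>(u)|\lesssim N|u|^{-0.7n}\ \text{ for }|u|\ge1 .
\]
\end{corollary}
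\begin{proof}
Binomial tail bounds give $\pi_j\ll1$ for $j\ge x_1n$. This proves the first estimate for $|u|$ near $1$. They also give $\sum_{k>n}\beta_k(j)\ll1$ for $j\le0.7n$, which handles the part of $H_>$ that comes from $k>n$.

It remains to bound
\[
 H(u)=\sum_{sn\le k\le n}\ \sum_{j>J}g_j(W)\beta_k(j)u^{-j}.
\]
For $j\le n/3$ and $k>n/2$ we have $\beta_k(j)/\beta_{k-1}(j)=k/(4(k-j))\le3/4$. By Eq.~\eqref{eq:half}, the omitted terms $j\le J$ are thus $\ll N$ on the unit circle, if $\varepsilon_0$ is small. By Eq.~\eqref{eq:osc}, $|H|\ll N$ on fixed arcs around the four points. Also $|H|\lesssim2^nN$ for $|u|\ge1/2$. The two-constants theorem gives $|H|\ll N$ on fixed discs around these points. After shrinking the discs, the second estimate follows.
\end{proof}

\section{An approximate MacWilliams identity}

We treat two cases together.
\begin{itemize}
\item In the \emph{stabilizer case}, $A,C,S$ belong to codes with $K=2$ and $\nu\le\varepsilon_0n$. Let $\OO$ be the union of four small open discs of equal radius around $\pm e^{\pm i\theta_0}$. We choose the radius so that $\overline\OO$ lies in the interior of the neighborhood of Corollary~\ref{cor:split}, and so that $U_0(u)>-x_1\log|u|$ for $u\in\overline\OO$ with $|u|<1$. The latter is possible because $\delta(\theta_0)>x_1$.
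\item In the \emph{general case}, $A,C,S$ are any solutions of Eq.~\eqref{eq:LP} with $K=2$, and $\OO$ is empty.
\end{itemize}

\subsection{A perturbed potential}

\begin{lemma}\label{lem:pert}
There is a perturbation $G$ of $G_0$ whose functions $U,V$ from Eq.~\eqref{eq:UV} satisfy the following.
\begin{enumerate}[(i)]
\item $G$ is superharmonic, and is not harmonic near any point of $\partial\Omega$. Also $V\ge U$, strictly on $(-1,0)$.
\item $U(1)=0$, and $U(u)>U(|u|)$ for all non-real $u\notin\OO$ with $|u|\le1$.
\item $U(u)>\min\{-x_1\log|u|,\,-0.7\log|u|\}$ on $\partial\OO$.
\item There is a function $\varphi$, holomorphic near $[0,1]$ and real on the real axis, with $\re\varphi=-V$ wherever $|u|\le1$ and $|\sigma(u)|\le1$. It satisfies $\varphi=\varphi\circ\sigma+\log\lambda$, and $(r\varphi'(r))'>0$ on $[0,1]$.
\item $\re\varphi+V+\frac13\log\max\{1,|u|,|\sigma(u)|\}\le0$ near $[0,1]$.
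\end{enumerate}
The number $\delta'=\varphi'(1)$ can be taken in $(0.3,0.31)$ and arbitrarily close to $\delta_*$. In the stabilizer case, $\delta'<\delta_*$.
\end{lemma}
\begin{proof}
An even, $\pi$-periodic function $b(\theta)$ on the circle $u=e^{i\theta}$ defines a function on $\partial\Omega$. Let $G_1$ be its bounded harmonic extension to both sides of $\partial\Omega$. We take $G=G_0+\kappa G_1$ with $\kappa>0$ small, and write $U=U_0+\kappa U_1$.

In the general case let $b=\sin^2\theta$. In the stabilizer case let $b=\tau\sin^2\theta-b_1$, where $b_1\ge0$ is smooth, nonzero, and supported in $\OO$. For $\tau=0$ we have $U_1<0$ in the disc away from $u=0$, and $U_1(1)=0$. Hopf's lemma then gives $\partial_rU_1(1)>0$. Fix $\tau>0$ so small that this still holds. Then $\delta'=\delta_*-\kappa\,\partial_rU_1(1)<\delta_*$.

In both cases $G_1$ is smooth up to $\partial\Omega$ from either side. So the jump of the normal derivative of $G$ keeps its sign for small $\kappa$, and (i) follows as in Lemma~\ref{lem:mono}.

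The boundary values are analytic near $u=1$. Hence $V$ extends harmonically from the disc across the unit circle near $u=1$. By Eq.~\eqref{eq:sym} it extends across $|\sigma(u)|=1$ near $u=0$. This gives $\varphi$ and its functional equation, from which $\varphi'(0)=3-4\delta'>0$. For $r>0$ we have $r(r\varphi')'=\partial_\theta^2U(r)$. Near $r=1$ this is positive because $\partial_\theta^2U_0\ge0$ and $b''(0)>0$. On the rest of $[0,1]$, $(r\varphi')'$ is positive for $\kappa=0$ by Lemma~\ref{lem:mono}, and so also for small $\kappa$. This proves (iv).

For (ii) it suffices to consider the first quadrant, where $U=V$ and $U_0(u)\ge U_0(|u|)$. Near $u=1$, and near the rest of the unit circle outside $\OO$, we have $U_1(u)>U_1(|u|)$ for non-real $u$. Near the remainder of $[0,1]$, Taylor expansion gives
\begin{equation}\label{eq:peak}
 \re\varphi(re^{i\theta})\le\varphi(r)-c\,r\theta^2\qquad(|\theta|\le\pi),
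\end{equation}
on a neighborhood that does not depend on $\kappa$. On the compact set that is left, $U_0(u)>U_0(|u|)$. So (ii) holds for small $\kappa$.

For $\kappa=0$, (iii) holds strictly except at the points of $\partial\OO$ on the unit circle, where there is equality. Near these points $U_1>0$. Thus (iii) holds for small $\kappa$.

Finally, $\re\varphi+V+\frac13\log|u|$ vanishes on the unit circle near $u=1$. Its outward derivative at $u=1$ is $\delta_*-\frac23+\frac13+O(\kappa)<0$. Together with the symmetry under $\sigma$, this proves (v).
\end{proof}

The potential and $\delta'$ do not depend on the code. On $[0,1]$ we have $U=V=-\varphi$, so (iv) implies
\begin{equation}\label{eq:slope}
 U(r)\le\delta'\log(1/r)\qquad(0<r\le1).
\end{equation}

\subsection{A weighted maximum principle}

Fix $\delta>\delta'$. Suppose that, for an infinite sequence of even $n$, we have enumerators with $C_j=0$ for $j<\delta n$. We will derive a contradiction in Section~\ref{sec:final}.

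Call $j$ \emph{low} if $j\le J=\delta'n$, and \emph{high} otherwise. For low $j\ge1$, let $r_j\in(0,1]$ solve $nr\varphi'(r)=j$, so that $r_j$ is of order $j/n$. Put $r_0=1/n$, and $r_j=1$ for high $j$. Define
\[
 f_j=r_j^{-j}e^{-nU(r_j)},\qquad N=\max_{W\in\WW}\ \max_j\ |g_j(W)|\,f_j\ >0 .
\]
For high $j$ we have $f_j=1$. In particular $N\ge N_0$, so Corollary~\ref{cor:split} applies in the stabilizer case.

Consider the rational function
\[
 m_W(u)=\sum_{k=0}^n\frac{\av{W,(\,\cdot+\frac13)^k}}{(u+\frac13)^{k+1}} .
\]
For $\deg F\le n$, the residue of $Fm_W$ at $-1/3$ is $\av{W,F}$. This gives the first of the identities
\begin{equation}\label{eq:m}
 m_W(u)=\sum_{j=0}^ng_j(W)u^{-j-1}+O(u^{-n-2}),\qquad m_W=\lambda^{-n-2}\,m_{\widehat W}\circ\sigma .
\end{equation}
The second follows from Eq.~\eqref{eq:MW} and $(u+\frac13)(\sigma(u)+\frac13)=\frac49$.

We subtract each term of this expansion in the region where it may be too large. Outside $\OO$, let $\chi_j(u)$ be the indicator of $|u|>r_j$. On $\OO$, let $\chi_j=1$ for low $j$ and $\chi_j=\pi_j$ for high $j$. Put
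\[
 p_W(u)=\sum_j\chi_j(u)\,g_j(W)\,u^{-j-1},\qquad\widetilde m_W=m_W-p_W-\lambda^{-n-2}\,p_{\widehat W}\circ\sigma .
\]
Let $\Sigma$ be the open strip $-\frac\pi3<\re\alpha<\frac{5\pi}3$. The interval $0\le u\le1$ corresponds to $[\frac\pi3,\pi]\subset\Sigma$.

\begin{proposition}\label{prop:max}
Uniformly on compact subsets of $\Sigma\setminus[\frac\pi3,\pi]$,
\[
 \omega(u):=\max_{W\in\WW}\,(1+3|u|^2)\,|\widetilde m_W(u)|\,e^{-nV(u)}\ll N .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: a three-term identity.}
Let $M_W$, $P_W$, $\widetilde M_W$ be the functions $m_W$, $p_W$, $\widetilde m_W$ divided by $\sin^{n+2}(\alpha/2)$. They are $2\pi$-periodic in $\alpha$, and
\[
 \widetilde M_W(\alpha)=M_W(\alpha)-P_W(\alpha)-P_{\widehat W}(\tfrac{4\pi}3-\alpha),\qquad
 \omega=\cosh(\im\alpha)\,e^{-nG(z)}\max_W|\widetilde M_W| .
\]
By Eq.~\eqref{eq:m} the poles at $\alpha=0$ and $\alpha=4\pi/3$ cancel. So $\widetilde M_W$ is locally bounded, and for each $n$ the function $\omega$ is bounded on the Riemann sphere. With $W'=(\widehat W)^-$ we claim that
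\begin{equation}\label{eq:threeM}
 \widetilde M_W(\alpha)+\widetilde M_{W^-}(-\alpha)+\widetilde M_{W'}(\alpha+\tfrac{2\pi}3)=0 .
\end{equation}
Each $\chi_j$ is even, so $P_{W^-}(\alpha)=-P_W(-\alpha)$. Also $\widehat{W'}=(\widehat{W^-})^-$. The six $P$-terms in Eq.~\eqref{eq:threeM} therefore cancel in pairs. What remains is periodic, meromorphic, and locally bounded, and it tends to zero as $|\im\alpha|\to\infty$. It vanishes by Liouville's theorem.

Let $\re\alpha=-\pi/3$. Then the points $-\alpha$ and $\alpha+\frac{2\pi}3$ lie in $\Sigma$, and $G(z)$ has the same value at all three points. Viewing $\omega$ as a function of $\alpha$, we get
\begin{equation}\label{eq:edge}
 \omega(\alpha)\le\omega(-\alpha)+\omega(\alpha+\tfrac{2\pi}3).
\end{equation}
The other edge of $\Sigma$ represents the same values of $u$.

\emph{Step 2: the discontinuities are small.}
Take a small disc $\Delta$ around a point $p$. On $\Delta$, write $p_W$ as a rational function plus a remainder, which collects the parts that are switched on or off within $\Delta$. The following bounds on the remainder hold up to a factor $e^{\epsilon n}$, where $\epsilon\to0$ with the radius of $\Delta$.
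\begin{itemize}
\item If $|p|\le1$ and $p\notin\OO$, there are the terms whose circle $|u|=r_j$ meets $\Delta$. By the definition of $N$ they are $\lesssim Ne^{nU(|p|)}$. For $|p|=1$ these include all high terms.
\item If $p\in\partial\OO$ and $|p|<1$, there are in addition $H_</u$ and the low terms with $r_j\ge|p|$. By Corollary~\ref{cor:split} and Eq.~\eqref{eq:slope} they are $\lesssim N|p|^{-x_1n}$.
\item If $p\in\partial\OO$ and $|p|>1$, there is only $H_>/u$, which is $\lesssim N|p|^{-0.7n}$.
\end{itemize}
At all other points there is no remainder. Compare these bounds with $Ne^{nV(p)}$, using Lemma~\ref{lem:pert}(i)--(iii). They never exceed it, and they are exponentially smaller unless $p\in[0,1]\cup\{-1\}$. This set is invariant under $\sigma$, so by Eq.~\eqref{eq:sym} the same is true for the term involving $p_{\widehat W}$.

Thus $\widetilde M_W$ is locally a holomorphic function plus an error, and so is $\widetilde m_W$ near $u=\pm i/\sqrt3$. The error contributes at most $e^{\epsilon n}N$ to $\omega$, for any prescribed $\epsilon>0$. Near points outside $[0,1]\cup\{-1\}$ it contributes $\ll N$.

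\emph{Step 3: $\sup\omega\lesssim N$.}
Otherwise $\sup\omega\ge e^{3cn}N$ along a subsequence, for some $c>0$. Let $D$ be the upper limit of $\frac1n\log(\omega/\sup\omega)$ along it. The maximum of $D$ on the sphere is zero. By Step 2, locally on $\Sigma$,
\begin{equation}\label{eq:local}
 \max\{D,-c\}=\max\{w-G(\cos(3\alpha/2)),\,-c\},
\end{equation}
where $w$ is subharmonic or $-\infty$. Near $u=\pm i/\sqrt3$ the same holds with the continuous function $V$ in place of $G$. A subharmonic function equals its limit superior over punctured neighborhoods, so the supremum of $D$ over $\overline\Sigma$ is also zero.

Since $G$ is superharmonic, $\max\{D,-c\}$ is subharmonic on $\Sigma$. By Eq.~\eqref{eq:edge} and Lemma~\ref{lem:strip}, it is identically zero there. Then Eq.~\eqref{eq:local} shows that $G(\cos(3\alpha/2))$ is harmonic on $\Sigma$, contrary to Lemma~\ref{lem:pert}(i).

\emph{Step 4: strict inequality.}
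Now let $D\le0$ be the upper limit of $\frac1n\log(\omega/N)$. Near every point of $\Sigma\setminus[\frac\pi3,\pi]$, Eq.~\eqref{eq:local} holds with some $c>0$. If $D$ vanished at one such point, the maximum principle would make it vanish on all of this connected set. This would again contradict Lemma~\ref{lem:pert}(i). So $D<0$ on this set, as claimed.
\end{proof}

\subsection{Testing against a holomorphic function}

Let $\RR$ be the $\sigma$-invariant neighborhood of $[0,1]$ given by $|\re\alpha-\frac{2\pi}3|<\frac\pi3+\tau$ and $|\im\alpha|<\tau$. We take $\tau$ so small that $\overline\RR$ avoids $\overline\OO$ and $-1/3$, and that Lemma~\ref{lem:pert}(v) and Eq.~\eqref{eq:peak} hold near $\overline\RR$. The latter is possible by Lemma~\ref{lem:pert}(iv). We may also assume that $\RR$ meets the unit circle in a single arc, on which $|\sigma(u)|\le\frac12$.

Put $\Phi=e^{n\varphi}$, so that $\Phi^\sigma=\Phi$. For $\Psi$ holomorphic near $\overline\RR$ define
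\[
 c_j(\Psi)=\frac1{2\pi i}\int_{\RR\cap\{|u|=r_j\}}\Psi(u)\,u^{-j-1}\,du .
\]

\begin{corollary}\label{cor:MW}
Let $\Psi=u^l\Phi$ with an integer $0\le l\le n/3$. Then $|c_j(\Psi)|\le f_j$ and $|c_j(\Psi^\sigma)|\le f_j$ for all $j$. Uniformly in $l$ and $W\in\WW$,
\begin{equation}\label{eq:approx}
 \Big|\sum_jg_j(W)\,c_j(\Psi)-\sum_jg_j(\widehat W)\,c_j(\Psi^\sigma)\Big|\ll N .
\end{equation}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:pert}(v), both $\Psi$ and $\Psi^\sigma=\sigma(u)^l\Phi$ are bounded by $e^{-nV}$ on $\overline\RR$. Since $V(u)\ge U(|u|)$ for $u\in\overline\RR$ with $|u|\le1$, the first claim follows.

The function $m_W\Psi$ is holomorphic near $\overline\RR$, so its integral over $\partial\RR$ is zero. The integral of $\widetilde m_W\Psi$ is $\ll N$ by Proposition~\ref{prop:max}. Cauchy's theorem on $\RR\cap\{|u|>r_j\}$ gives
\[
 \frac1{2\pi i}\oint_{\partial\RR}p_W\Psi\,du=\sum_jg_j(W)\,c_j(\Psi).
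\]
In the term with $p_{\widehat W}$, substitute $u\mapsto\sigma(u)$ and use $\sigma'=-\lambda^{-2}$. This yields the second sum, with the opposite sign.
\end{proof}

For integers $|k|\le n$, let
\[
 a_k=\frac1{2\pi i}\int_{\RR\cap\{|u|=1\}}\Phi(u)\,u^{-k-1}\,du .
\]
Thus $c_j(u^l\Phi)=a_{j-l}$ for high $j$. All these numbers are real.

\begin{lemma}\label{lem:saddle}
For large $n$, $c_j(\Phi)\ge f_j/n$ for all low $j$. For every $\epsilon>0$ there is an $\eta>0$ such that $a_k\ge e^{-\epsilon n}$ for $|k-\delta'n|\le\eta n$ and large $n$. For every $\eta>0$, $|a_k|\ll1$ uniformly for $|k-\delta'n|\ge\eta n$.
\end{lemma}
\begin{proof}
This is the saddle point method for large powers~\cite[Section~VIII.8]{FS}. We have $c_0(\Phi)=\Phi(0)$, which is of order $f_0$. For low $j\ge1$,
\[
 \frac{c_j(\Phi)}{f_j}=\frac1{2\pi}\int\exp\Big(n\big(\varphi(r_je^{i\theta})-\varphi(r_j)\big)-ij\theta\Big)\,d\theta .
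\]
The range of integration contains a fixed interval around $0$, and is the whole circle when $r_j$ is small. It suffices to check the bound along sequences in which $j$ is constant or $j\to\infty$.

If $j$ is constant, the exponent tends to $j(e^{i\theta}-1-i\theta)$, and the right side tends to $e^{-j}j^j/j!$. If $j\to\infty$, let $v=nr(r\varphi')'$ at $r=r_j$, which is of order $j$. The exponent is $-v\theta^2/2+O(j|\theta|^3)$, and by Eq.~\eqref{eq:peak} its real part is at most $-c'j\theta^2$. By dominated convergence the right side is $(1+o(1))/\sqrt{2\pi v}$.

For $a_k$, move the arc to a radius $r$ near $1$, and join the endpoints by radial segments. Since $\re\varphi<0$ at the endpoints, these segments contribute at most $e^{-c_0n}$, with $c_0>0$ fixed. If $k/n$ is near $\delta'$, choose $r$ with $nr\varphi'(r)=k$. By the computation above, the arc contributes at least $r^{-k}e^{n\varphi(r)}/n$, which proves the second claim. If $|k/n-\delta'|\ge\eta$, choose $r$ slightly to the appropriate side of $1$. Then $r^{-k}e^{n\varphi(r)}\ll1$, which proves the third.
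\end{proof}

In particular, there is a $c>0$ such that $a_k\ge-e^{-cn}$ for all $|k|\le n$ and large $n$.

\section{Non-existence of quantum codes}\label{sec:final}

\begin{theorem}\label{thm:main}
In either of the two cases, and for every $\delta>\delta'$, only finitely many even $n$ admit enumerators with $C_j=0$ for all $j<\delta n$.
\end{theorem}
\begin{proof}
Suppose there is an infinite sequence. We show that
\begin{equation}\label{eq:goal}
 g_j(W)\,f_j\ll N\qquad\text{for }W\in\{A,C,S\},
\end{equation}
uniformly in $j$, by treating three ranges of $j$ in turn. In each range the bound extends to $|g_j(W)|f_j$ for all $W\in\WW$. So we obtain $N\ll N$, a contradiction.

\emph{Weights up to slightly above $\delta'n$.}
Write $c_j=c_j(\Phi)$. Since $C$ is supported on $j\ge\delta n$, Lemma~\ref{lem:saddle} gives $\sum_jg_j(C)|c_j|\ll N$. Apply Eq.~\eqref{eq:approx} with $W=C$ and $l=0$. By Eq.~\eqref{eq:Chat} we get $|\sum_jg_j(A)c_j|\ll N$. Now $g_j(A)\ge0$, and $c_j$ can be negative only if $j$ is high and $c_j$ is exponentially small. Hence
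\[
 \sum_jg_j(A)\,|c_j|\ll N .
\]
Next apply Eq.~\eqref{eq:approx} with $W=A^-$, for which $\widehat W=S$. The same reasoning gives $\sum_jg_j(S)|c_j|\ll N$. By the lower bounds in Lemma~\ref{lem:saddle}, there is an $\eta>0$ such that Eq.~\eqref{eq:goal} holds for $j\le(\delta'+\eta)n$.

\emph{Weights up to $0.6n$.}
Let $(\delta'+\eta)n<j\le0.6n$ and put $l=j-\lfloor\delta'n\rfloor$. Then $\eta n\le l\le n/3$. Apply Eq.~\eqref{eq:approx} with $W\in\{A,C,S\}$ and $\Psi=u^l\Phi$. The low terms of both sums are $\ll N$, by the previous paragraph and Corollary~\ref{cor:MW}. The high terms of the second sum are $\ll N$, because $|c_i(\Psi^\sigma)|\le2^{-l}$ for high $i$. Therefore
\[
 \Big|\sum_{i\text{ high}}g_i(W)\,a_{i-l}\Big|\ll N .
\]
Every term is at least $-e^{-cn}N$. The term $i=j$ has coefficient $a_{\lfloor\delta'n\rfloor}\ge e^{-o(n)}$. This gives Eq.~\eqref{eq:goal}.

\emph{The remaining weights.}
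We first show that
\begin{equation}\label{eq:compare}
 U(r)+\log\frac{1+r}2\le0\qquad(0\le r\le1).
\end{equation}
By Eq.~\eqref{eq:sym} the left side is invariant under $\sigma$, so we may assume $r\ge1/3$. There the claim follows from Eq.~\eqref{eq:slope}, from $\delta'<1/3$, and from $(1+r)^3\le8r$. Evaluating Eq.~\eqref{eq:compare} at $r_i$ shows that $2^{-n}\binom ni\le f_i$ for all $i$.

Now let $p=j/n>0.6$ and $F=(1-p+pu)^n$. Its coefficients are nonnegative, and $F_j\ge1/(n+1)$. Also $F^\sigma=2^{-n}(1+(3-4p)u)^n$, where $|3-4p|\le1$. By Eq.~\eqref{eq:MW},
\[
 \frac{g_j(W)}{n+1}\le\av{W,F}=\av{\widehat W,F^\sigma}\le\sum_i|g_i(\widehat W)|\,2^{-n}\binom ni .
\]
The terms with $i\le0.6n$ are $\ll N$ by what has been proved. For $i>0.6n$ we have $|g_i(\widehat W)|\le N$ and $2^{-n}\binom ni\ll1$. So Eq.~\eqref{eq:goal} holds for all $j$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:A}]
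Take $\delta'<\delta_*$ from the stabilizer case, and choose $\varepsilon>0$ with $\varepsilon<\varepsilon_0$ and $\delta'<\delta_*-2\varepsilon$. Suppose there are arbitrarily long codes of one of the stated kinds with $d>(\delta_*-\varepsilon)n$. By Section~\ref{sec:reduce} we obtain arbitrarily long codes of even length with $K=2$, nullity at most $\varepsilon_0n$, and distance at least $(\delta_*-2\varepsilon)n$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:B}]
The first part is Theorem~\ref{thm:feas}. For $\delta>\delta_*$, use the general case with $\delta'<\delta$. By Section~\ref{sec:reduce}, both a solution of the LP for $K=1$ and a code of any dimension give a solution for $K=2$ of even length. The length and the distance change by at most one. Theorem~\ref{thm:main} excludes this for large $n$.
\end{proof}

\section{Discussion}

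For relative distances strictly between $\delta_*-\varepsilon$ and $\delta_*$, and large even $n$, the LP for self-dual codes is feasible although no stabilizer code exists. In the language of~\cite{ANH}, the confusability graph then has independence number less than $2^n-1$, and the LP does not detect this. Any state with such a distance has nullity larger than $\varepsilon n$. In particular, an $n$-qubit Clifford$+T$ circuit that prepares it needs a linear number of $T$ gates.

The gain is qualitative. The two ranges of weights in the proof overlap only because $\delta(\pi/2)$ exceeds $3/8$, and the margin we prove is about $10^{-4}$. The Gowers norm used therefore has very high order, and $\varepsilon$ is far too small to matter for code tables.

Several questions remain open.
\begin{itemize}
\item Does Result~\ref{res:A} hold for all qubit codes? It would suffice to prove Corollary~\ref{cor:split} without the assumption on the nullity.
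\item Does the Lov\'asz bound of~\cite{ANH}, or some fixed level of their hierarchy, become infeasible strictly below $\delta_*$?
\item Can oscillations be excluded at relative weights below $3/8$, so as to give a numerically visible $\varepsilon$?
\item Is there a similar gap at every fixed positive rate?
\end{itemize}

\subsection{Related work}
The closest earlier analysis is that of Rains~\cite{RainsAsym}, who combined invariant theory with saddle point estimates to bound self-dual codes. The exact limit of the Cohn--Elkies program for sphere packing was found in~\cite{OAI}, and that of the binary Delsarte program by Salmon~\cite{Sal1,Sal2}. Theorem~\ref{thm:feas} follows the idea, used in~\cite{OAI,Sal1}, of showing by a maximum principle that a dual solution has little mass at small weights. The shadow inequalities add a third symmetry, which leads to the three-term identities above.

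The function $m_W$ is a form of Duursma's zeta function of a code~\cite{Duu}. Equation~\eqref{eq:box} and its use against counting modulo an integer go back to~\cite{BNS,Gow,VW}. The way Proposition~\ref{prop:osc} moves stabilizers off one region after another is modeled on the restrictions on transversal gates in~\cite{BK,PY}. That proposition can also be read as a robust relative of Ward's theorem on divisible codes~\cite{Ward}.

\appendix

\section{Estimates for the normal derivative}\label{app}

Here we prove Proposition~\ref{prop:num}. Put
\[
 h(t)=1+t-(1-t/3)^{3/2}=\tfrac32\,t\,\big(1-P(t)\big),\qquad P(t)=\frac t{36}+\frac{t^2}{648}+\cdots .
\]
The series $P$ has positive coefficients and radius of convergence $3$, and $P(1)<0.03$. Hence the series $R$ and $Z$ defined by
\begin{align*}
 R(t)&=-\tfrac13\log\big(1-P(t)\big)=\sum_{k\ge1}\rho_kt^k,\\
 X(t)&=\frac{3z}{2(z-1)}=\frac{3(1+t)}{2h(t)}=\frac1t+\frac{37}{36}+Z(t)
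\end{align*}
have positive coefficients, with $\rho_1=1/108$ and $Z(0)=0$. The explicit values
\begin{gather*}
 h(1)=2-(2/3)^{3/2},\qquad h'(1)=1+6^{-1/2},\qquad h''(1)=-\tfrac1{12}(3/2)^{1/2},\\
 h(-1)=-(4/3)^{3/2},\qquad h'(-1)=1+3^{-1/2}
\end{gather*}
give
\begin{gather*}
 R'(1)=0.010858\ldots,\qquad R'(-1)=0.008173\ldots,\\
 Z'(1)=0.036683\ldots,\qquad Z'(-1)=0.025721\ldots,\qquad Z''(1)<0.0084 .
\end{gather*}

We have
\begin{equation}\label{eq:grunsky}
 \frac{X(t)-X(w)}{1/t-1/w}=1-tw\,\frac{Z(t)-Z(w)}{t-w}=\exp\Big(-\sum_{k,l\ge1}\gamma_{kl}\,t^kw^l\Big),
\end{equation}
where the Grunsky coefficients $\gamma_{kl}$ are nonnegative. Since $Z'(1)<1$, the middle expression has no zero for $|t|,|w|\le1$. So $X$, and with it $z$, is univalent near the closed unit disc.

The M\"obius map $z\mapsto X$ takes the exterior of $\Omega$ to a bounded analytic Jordan domain. There we can write $G_0=-\frac13\log|1-z|-\re\Theta(X)$, with $\Theta$ holomorphic on the closure of this domain and real on the real axis. For $|t|$ slightly larger than one, this gives
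\[
 U_0=\tfrac16\log|t|+\re\big(R(t)-\Theta(X(t))\big)+\text{const}.
\]
Expand $\Theta(X(t))=\sum_{k\in\mathbb Z}q_kt^k$, and put $\xi_k=kq_{-k}$ for $k\ge1$. As $U_0=0$ on $|t|=1$, we have $q_k+q_{-k}=\rho_k$. Since $t=-u^{-2}$, differentiation yields
\begin{equation}\label{eq:fourier}
 \delta(\theta)=\frac13+4\sum_{k\ge1}(-1)^k\xi_k\cos(2k\theta).
\end{equation}

For $|t|<1$ the point $X(t)$ lies outside the Jordan domain. Therefore
\[
 \oint_{|w|=1}\Theta(X(w))\,\frac{X'(w)}{X(w)-X(t)}\,dw=0 .
\]
Inserting Eq.~\eqref{eq:grunsky} and comparing powers of $t$ gives $q_k=\sum_l\gamma_{kl}\xi_l$ for $k\geq1$. Thus
\[
 (1+\Lambda)\xi=\zeta,\qquad\text{where }\ \Lambda_{kl}=k\gamma_{kl}\ge0,\quad\zeta_k=k\rho_k\ge0 .
\]
By Eq.~\eqref{eq:grunsky}, $\sum_k\gamma_{k1}t^k=Z(t)$. So the first column of $\Lambda$ sums to $Z'(1)$. All entries of $\Lambda$ together sum to
\[
 \frac{Z'(1)+\frac12Z''(1)}{1-Z'(1)}<Z'(1)+0.006 .
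\]
Every other column therefore sums to less than $0.006$, and $\Lambda$ has norm $Z'(1)<0.0367$ on $\ell^1$. It follows that
\[
 \xi=\sum_{m\ge0}(-\Lambda)^m\zeta,\qquad\|\zeta\|_1=R'(1).
\]
In particular $4\|\xi\|_1<0.046$, so $\delta(\theta)$ is continuous and less than $0.38$.

The series $\sum_k\xi_k=\sum_m(-1)^m\|\Lambda^m\zeta\|_1$ alternates and has decreasing terms. By Eq.~\eqref{eq:fourier},
\[
 \delta(\pi/2)\ge\tfrac13+4R'(1)\big(1-Z'(1)\big)>\tfrac13+4\cdot0.010858\cdot0.9633>0.3751 .
\]

For $\theta=0$, keep the term $m=0$ and the contribution of $\zeta_1$ to the term $m=1$. This gives
\[
 \sum_k(-1)^k\xi_k=-R'(-1)+\frac{Z'(-1)}{108}+e,
\]
where
\[
 |e|\le0.006\Big(R'(1)-\frac1{108}\Big)+\frac{R'(1)\,Z'(1)^2}{1-Z'(1)}<0.000025 .
\]
Hence $\delta_*$ is within $0.0001$ of $\frac13-4R'(-1)+\frac1{27}Z'(-1)=0.30159\ldots$, which gives $0.3014<\delta_*<0.3017$. \qed

\end{document}
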